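# A Short Proof of the Guarantee for Constant-Memory Sequential Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LCM-GSS algorithm of Scheffer and Wrobel searches an arbitrarily large pattern space for $n$ approximately best patterns, using a buffer of any size $b>n$. Its published analysis imports a correctness theorem for the sampling subroutine GSS and then composes approximate guarantees across layers. We replace both steps by one observation: if a hypothesis earns a fixed bonus for each compression it survives, then the algorithm selects the $n$ best hypotheses *exactly*. This gives a short, self-contained proof of the $\varepsilon$–$\delta$ guarantee with the original parameters. The subroutine as printed needs two corrections, and we show by example that the theorem is false if either is omitted.

## 1 Introduction

When a database is too large to be read in full, the utility of a pattern has to be estimated from a sample. When the pattern space is also too large to be stored, most patterns must be discarded before all their competitors have been seen. LCM-GSS [11] handles both difficulties by repeatedly compressing part of a buffer to $n$ candidates. The main theorem of [11] states that, with probability at least $1-\delta$, no discarded hypothesis is more than $\varepsilon$ better than any returned one.

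The proof sketched in [11] has two tiers. It takes the correctness of a single compression from the analysis of GSS [9, 10], and it asserts that the errors of successive layers add up. Our proof needs neither statement. After counting levels and inputs, it consists of one union bound and one sorting of the hypothesis space.

Read literally, the theorem is false, because of two defects in the printed subroutine. We prove the full guarantee for the corrected subroutine. The same proof covers every subroutine that has the guarantee attributed to GSS, so it also yields everything that the original argument yields.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 states the subroutine, and Section 5 contains the proof. The counterexamples follow in Section 6, and Section 7 compares the two proofs.

## 2 Prior Work

The algorithm, its capacity recursion and the division of $\varepsilon$ and $\delta$ among the compressions are due to Scheffer and Wrobel [11]. Their sketch is the only earlier proof that we know of. Discarding hypotheses by comparing confidence intervals goes back at least to Hoeffding races [8]. The stopping test in our first correction is that of LUCB [6].

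Layered selection was later used for streaming bandits by Assadi and Wang [2] and by Maiti, Patil and Khan [7]. Jin *et al.* [5] obtain optimal sample complexity for streaming selection of the best arms. These papers analyze other algorithms, for utilities that are means of bounded rewards. The guarantee stated in [5] compares the returned arms with the $n$-th best arm, which is weaker than comparing them with every discarded arm. Ajtai *et al.* [1] study how the errors of imprecise comparisons accumulate along paths in a tournament.

Viewing an approximate answer as the exact answer for a perturbed input is the idea of backward error analysis [12]. Soft heaps [3] are similar in spirit, since they work with raised keys. Our contribution is the perturbation that makes this idea apply to LCM-GSS.

## 3 Problem Setting

Let $H$ be a finite set of hypotheses, which a generator supplies one at a time. Let $f:H\to\mathbb R^{\ge0}$ be the utility function. Fix $1\le n\le|H|$, $\varepsilon>0$ and $0<\delta\le1$.

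**Definition 1 (Approximate $n$-best hypotheses problem).** *Find a set $G\subseteq H$ of size $n$ such that*

$$\Pr\Big[\exists h\in H\setminus G:\ f(h)>\min_{g\in G}f(g)+\varepsilon\Big]\le\delta. \tag{1}$$

The algorithm sees $f$ only through estimates $\hat f(h,Q_i)$, where $Q_i$ consists of $i$ independent examples from a fixed distribution. Neither $f$ nor $\hat f$ has to be an average.

**Definition 2 (Utility confidence bound).** *A function $E$ is a confidence bound if, for all $h$, $i$ and $0<\gamma<1$,*

$$\Pr\big[\,|\hat f(h,Q_i)-f(h)|>E(i,\gamma)\,\big]\le\gamma. \tag{2}$$

As in [11], we also allow bounds $E_h$ that are specific to $h$ and satisfy (2). We assume that $E(i,\gamma)$ becomes small enough for the sample limit $T$ below to exist.

## 4 Sequential Sampling

Table 1 shows the subroutine. It maintains a set $A$ of active hypotheses and a set $W\subseteq A$ of $n$ *leaders*.

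**Table 1.** Algorithm GSS, corrected

---

**Input:** a set $S$, the number $n$, a tolerance $\eta$, and a failure probability $\delta(S)$.

1. **If** $|S|\le n$ **Then Return** $S$. Otherwise **Let** $A=S$ and $\alpha=\delta(S)/|S|$, and **Let** $T\ge1$ be minimal with $E(T,\alpha/2)\le\eta/2$.
2. **For** $i=1,\dots,T$:
   - (a) Draw a new example. For $h\in A$, **Let** $[L(h),U(h)]$ be the interval with center $\hat f(h,Q_i)$ and radius $E_h(i,\frac{\alpha}{2T})$.
   - (b) **Let** $W$ consist of $n$ members of $A$ with the highest estimates.
   - (c) **Delete** from $A$ each $h\in A\setminus W$ with $U(h)\le\min_{w\in W}L(w)$.
   - (d) **If** $U(h)\le L(w)+\eta$ for all $h\in A\setminus W$ and $w\in W$ **Then** leave the loop.
3. **Delete** $A\setminus W$ and **Return** $W$.

---

This differs from the version printed in [11] in two respects.

- **First correction.** The printed version outputs a single leader as soon as that leader passes the test of step 2(d), and continues with $n-1$. Here the leaders must pass together. For $n=1$ this changes nothing.
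- **Second correction.** The printed version divides the failure probability by the current number of active hypotheses. Here it is divided by the initial number $|S|$.

The sample limit $T$ is unchanged, although a particular call may stop later. We read the rejection rule as applying to non-leaders only. A leader could satisfy it only with an interval of width zero.

## 5 Constant Memory Sampling

The *level* of a hypothesis is the number of calls of GSS that it has survived. The number of levels is fixed in advance by the capacity function

$$c(1,m)=m,\qquad c(d,m)=\sum_{0\le j<m/n}c(d-1,m-jn). \tag{3}$$

This is $cap(d,m,n)$ as derived in the proof of Lemma 1 of [11]. (The statement of that lemma omits the reduction by $jn$. That is a misprint: for $n=1$ and $b=2$ it gives $2^d$, whereas $d$ levels handle $d+1$ hypotheses.) For $b>n$, the sum for $c(d,b)$ contains $c(d-1,b)$ and another positive term. Hence $d_{max}$ in Table 2 exists.

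**Table 2.** Algorithm LCM-GSS

---

**Input:** $n$, $\varepsilon$, $\delta$, and a buffer size $b>n$.

1. **Let** $d_{max}$ be minimal with $c(d_{max},b)\ge|H|$. **Let** $\eta=\varepsilon/d_{max}$ and $M=\sum_{d=1}^{d_{max}}c(d,b)$.
2. **Repeat**
   - (a) Load new hypotheses, at level 0, until the buffer is full or $H$ is exhausted.
   - (b) **If** at most $n$ hypotheses are stored **Then Return** them.
   - (c) **Let** $S$ be the stored hypotheses of lowest level. Replace $S$ by $\mathrm{GSS}(S,n,\eta,\delta|S|/M)$ and raise the level of the survivors by one.

---

Table 2 is the schedule of [11] written as one loop. Level 0 is the batch $B$ of that paper, and level $d$ is its set $C^{(d)}$. Its step 4(a) compresses a new batch whenever there is space, and its steps 4(c), 6 and 7 compress the lowest nonempty $C^{(d)}$. We read its variable *FreeMemory* as the number of free cells, which must be positive for loading. Its final call receives the same parameters as all other calls. We omit calls made when only $n$ hypotheses remain, since they change nothing.

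We first check that $d_{max}$ and $M$ count what they are meant to count. A call returns $\min(n,|S|)$ hypotheses, so the number of calls and their input sizes do not depend on the data.

**Lemma 1.** *LCM-GSS terminates, no level exceeds $d_{max}$, and the input sizes of all calls sum to at most $M$.*

*Proof.* A *$d$-call* is one that raises its survivors to level $d$. Its *room* is $b$ minus the number of stored hypotheses outside its input. For $d>1$, its *children* are the $(d-1)$-calls that produced its input.

The children of a $d$-call with room $m$ have rooms $m,\ m-n,\ m-2n,\dots$, in this order. Indeed, levels $d$ and above are untouched between the first child and the parent, so a child's room is $m$ minus the number of survivors of earlier children. Each earlier child leaves exactly $n$ survivors, since a call that leaves fewer frees no cell and is followed at once by its parent.

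Induction on $d$ with (3) now gives two facts about a $d$-call with room $m$. Both are immediate for $d=1$.

(i) The call and its descendants have total input size at most $\sum_{i=1}^{d}c(i,m)$, because
$$m+\sum_{0\le j<m/n}\ \sum_{i=1}^{d-1}c(i,m-jn)=\sum_{i=1}^{d}c(i,m).$$

(ii) If the buffer is full at the call, then the call and its descendants involve $c(d,m)$ distinct hypotheses. In this case the buffer was full at all earlier calls too, and the input has size $m$, so all $\lceil m/n\rceil$ children occur.

Consider the first $d_{max}$-call, if there is one. Its input is everything stored, so its room is $b$. At this point $H$ is exhausted, by (ii) if the buffer is full and by step 2(a) otherwise. This call is therefore the last one, and no level exceeds $d_{max}$. Since every call raises a level, the algorithm terminates. Only the survivors of the last call remain at the end, so that call has room $b$ and all other calls descend from it. Now (i) gives the bound $M$. ◇

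**Theorem 1.** *For every $b>n$, LCM-GSS stores at most $b$ hypotheses and returns a set $G$ of exactly $n$ hypotheses that satisfies (1).*

*Proof.* The memory bound holds by construction. At least $n$ hypotheses are loaded, and a call that deletes anything leaves $n$ survivors. Hence $|G|=n$.

*The union bound.* Every call that samples has the same $\alpha=\delta/M$, and so the same $T$. Reserve $T$ fresh examples for each call, whether or not it reads them all. They are independent of the call's input $S$. Given the earlier calls, (2) shows that for each $h\in S$ the inequalities

$$|\hat f(h,Q_i)-f(h)|\le E_h\big(i,\tfrac{\alpha}{2T}\big)\quad(1\le i\le T),\qquad |\hat f(h,Q_T)-f(h)|\le\tfrac{\eta}{2} \tag{4}$$

all hold, except with probability at most $T\cdot\frac{\alpha}{2T}+\frac\alpha2=\alpha$. By Lemma 1, there are at most $M$ pairs of a call and a member of its input. So with probability at least $1-\delta$, (4) holds for all pairs. Fix such a run.

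*The sorting.* Let $\ell(h)$ be the last level that $h$ reaches, and define its *score*

$$s(h)=f(h)+\eta\,\ell(h).$$

Let $h\notin G$, and let $w$ be any of the $n$ leaders at the moment when GSS deletes $h$. Then $w$ outlives $h$. Moreover $s(w)\ge s(h)$, in each of the two possible cases:

- If $h$ is deleted in step 2(c), then $f(h)\le U(h)\le L(w)\le f(w)$, and $\ell(w)\ge\ell(h)$.
- If $h$ is deleted in step 3, then $w$ survives the call, so $\ell(w)\ge\ell(h)+1$. Also $f(h)\le f(w)+\eta$. This follows from $U(h)\le L(w)+\eta$ if the loop was left in step 2(d). Otherwise it follows from $\hat f(h,Q_T)\le\hat f(w,Q_T)$ and the last inequality of (4).

Sort $H$ by decreasing score, and among equal scores put longer-lived hypotheses first. Every $h\notin G$ has at least $n$ predecessors, so the first $n$ places are occupied by $G$. Thus, for all $h\notin G$ and $g\in G$,

$$f(h)\le s(h)\le s(g)\le f(g)+\eta\,d_{max}=f(g)+\varepsilon.\qquad\diamond$$

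The proof also covers two variants. The first treats the subroutine as a black box, as [11] does. The second makes precise a remark in [11] that statistics can be carried to higher levels.

**Corollary 1.** *Theorem 1 remains true under either of the following changes.*

*(a) For $|S|>n$, Table 1 is replaced by any routine that uses fresh examples to solve the problem of Definition 1 on $S$, with parameters $\eta$ and $\delta(S)$.*

*(b) Each hypothesis keeps its statistics and its own example count from call to call, and receives no further examples once this count is $T$. The loop of GSS ends in step 2(d), or after a round in which all active counts equal $T$.*

*Proof.* (a) By Lemma 1, all calls succeed except with probability at most $\sum\delta(S)\le\delta$. Take the output of each call as its leaders, and regard all its deletions as occurring at its end. The inequalities of the second case above then hold for every deletion.

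(b) Whether $h$ receives an example is decided before that example is drawn. Its examples, padded with fresh ones to length $T$, are therefore independent and identically distributed. So (4) is needed only once per hypothesis, and $|H|\alpha\le\delta$ because $|H|\le M$. The sorting argument is unchanged. ◇

## 6 Counterexamples

This section is not needed for the proof. It shows that neither correction to GSS, as printed in [11], can be omitted. In both examples $b=|H|$, so LCM-GSS is a single call of GSS with parameters $\varepsilon$ and $\delta$.

**Example 1 (Leaders are output one at a time).** Let $n=2$, $\varepsilon=4$ and $H=\{x,y,z\}$, with utilities $3,7,8$. Each example reports each utility plus or minus 3, with independent fair signs. The estimates are sample means. By Hoeffding's inequality [4], an estimate from $i$ examples errs by more than $t$ with probability at most $2e^{-it^2/18}$. It never errs by more than 3. Hence

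$$E(i,\gamma)=3\min\Big\{1,\sqrt{2\ln(2/\gamma)/i}\Big\}$$

is a confidence bound. It equals 3 for $i\le2$ and $\gamma\le1/2$, so the second correction has no effect on what follows.

Suppose that the first example reports $6,4,5$. The leaders are $x$ and $z$, and nothing is rejected. We have $L(x)=3$, $L(z)=2$ and $U(y)-\varepsilon=3$, so $x$ alone is output. Suppose that the second example reports 10 for $y$ and 5 for $z$. Their estimates are now 7 and 5, and $y$ is output because $L(y)=4=U(z)-\varepsilon$.

These five signs occur with probability $1/32$, and $f(z)>f(x)+\varepsilon$. So (1) fails for every $\delta<1/32$. All intervals in this run are correct. The failure arises because the tolerance is spent twice within one call.

**Example 2 (Only active hypotheses are counted).** Let $n=1$, so that the first correction has no effect. Let $\varepsilon=1/2$, $\delta<1$, $N\ge16/\delta$ and $H=\{g,h_1,\dots,h_N\}$, with $f(g)=2$ and $f(h_j)=0$. Examples are uniform on $\{1,\dots,N\}$, and $J$ denotes the first example. All estimates are exact, except that

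$$\hat f(h_J,Q_1)=1,\qquad \hat f(h_J,Q_2)=\hat f(h_J,Q_3)=3.$$

Put $E(1,\gamma)=1$ and $E(2,\gamma)=3$. Put $E(3,\gamma)=3$ for $\gamma<1/N$, and $E=0$ in all other cases. This satisfies (2), since $\Pr[J=j]=1/N$ for each $j$. The sample limit is $T=4$.

The first example eliminates everything except $g$ and $h_J$, and the second decides nothing. For the third, the printed algorithm uses $\gamma=\delta/(2T\cdot2)\ge1/N$. Its intervals then have width zero, and it returns $h_J$. It thus fails with probability one.

## 7 Discussion

The original argument passes through an approximate guarantee for each call and must then show that such guarantees compose. The score removes both steps. A hypothesis may lose to a slightly worse one only at the end of a call, and exactly then the winner gains a level whose bonus covers the difference. Deletions within a call and deletions across layers therefore respect a single ordering of $H$.

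What remains of the original analysis is the counting, which Lemma 1 proves in full. The proof of Theorem 1 uses no outside result, and its only probabilistic input is Definition 2. The schedule enters only through the two bounds of Lemma 1, so the argument applies to any other fixed schedule with at most $d_{max}$ levels and total input size at most $M$.

## References

1. M. Ajtai, V. Feldman, A. Hassidim, and J. Nelson. Sorting and selection with imprecise comparisons. arXiv:1501.02911, 2015.
2. S. Assadi and C. Wang. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In *Proceedings of the Symposium on Theory of Computing*, 2020. arXiv:2004.04666.
3. B. Chazelle. The soft heap: An approximate priority queue with optimal error rate. *Journal of the ACM*, 47(6):1012–1027, 2000.
4. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
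5. T. Jin, K. Huang, J. Tang, and X. Xiao. Optimal streaming algorithms for multi-armed bandits. In *Proceedings of the International Conference on Machine Learning*, 2021. Corrected version: arXiv:2410.17835.
6. S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. In *Proceedings of the International Conference on Machine Learning*, pages 655–662, 2012.
7. A. Maiti, V. Patil, and A. Khan. Streaming algorithms for stochastic multi-armed bandits. arXiv:2012.05142, 2020.
8. O. Maron and A. Moore. Hoeffding races: Accelerating model selection search for classification and function approximation. In *Advances in Neural Information Processing Systems*, pages 59–66, 1994.
9. T. Scheffer and S. Wrobel. Incremental maximization of non-instance-averaging utility functions with applications to knowledge discovery problems. In *Proceedings of the International Conference on Machine Learning*, 2001.
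10. T. Scheffer and S. Wrobel. Finding the most interesting patterns in a database quickly by using sequential sampling. *Journal of Machine Learning Research*, 3:833–862, 2002.
11. T. Scheffer and S. Wrobel. A scalable constant-memory sampling algorithm for pattern discovery in large databases. In *Proceedings of PKDD*, 2002.
12. J. H. Wilkinson. *Rounding Errors in Algebraic Processes.* Prentice-Hall, 1963.
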